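\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\vtheta}{\bm{\theta}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mB}{\bm{B}}
\newcommand{\mF}{\bm{F}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mN}{\bm{N}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mS}{\bm{S}}
\newcommand{\mU}{\bm{U}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mLambda}{\bm{\Lambda}}
\newcommand{\tLambda}{\widetilde{\bm{\Lambda}}}
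\newcommand{\mTheta}{\bm{\Theta}}
\newcommand{\mId}{\mathbf{I}}

\title{Converging in One Identity: A Short Proof for\\ Gated Linear Attention on Non-stationary Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qin, Jiang and Zhu showed that gradient flow trains a gated linear attention (GLA) layer to an explicit global optimum when the regression vector drifts along the prompt. Their proof computes the gradient entry by entry and then uses a small initialization to obtain a Polyak--\L{}ojasiewicz inequality. We give a short, self-contained proof that needs none of these steps. It rests on one identity: along the flow, a suitably weighted squared distance to the optimum has derivative equal to a negative multiple of the ordinary squared distance. The argument gives exponential convergence of the parameters at every initialization scale and shows that the limit is optimal in the whole parameter space. We also correct two closed-form constants in the original statement and determine the limit for singular input covariances.
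\end{abstract}

\section{Introduction}

A sequence model learns in context when it infers a task from the examples in its prompt while its weights stay fixed \citep{brown2020}. Linear regression is the standard test case \citep{garg2022}, and for one layer of linear attention the training process can be analyzed exactly \citep{zhang2024}.

\citet{qin2026} carried this analysis over to tasks that change within the prompt. Their regression vector follows a first-order autoregression, and their attention layer discounts old tokens geometrically. Their main result (Theorem~1, extended to all positive rates in their Theorem~4) says that gradient flow from a small structured initialization reaches a global minimum of the population loss, and it identifies the limit. The proof passes through six lemmas and a corollary, several of which refer to \citet{zhang2024} for their arguments.

{\bf Contribution: We prove this convergence theorem by differentiating a weighted distance to the optimum.} The weights cancel the data covariance from the derivative. What remains is the monotonicity of the map $\mU\mapsto\|\mU\|_F\mU$, which takes one line to verify. The sign of a single matrix entry keeps the flow away from the saddle at the origin, so the upper bound on the initialization scale can be dropped. The proof uses no outside facts beyond the Gaussian fourth moment and the basic existence and uniqueness theorem for ordinary differential equations.

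\paragraph{Notation} Vectors and matrices are set in bold. We write $\langle\mA,\mB\rangle=\trace(\mA^\top\mB)$, with associated norm $\|\cdot\|_F$. The norm $\|\vtheta\|$ of a collection of parameters is the Euclidean norm of all its entries. A dot is a derivative in the training time $t$.

\subsection{Related Works}

The closest proofs are those of \citet{zhang2024}, for stationary tasks, and of \citet{qin2026}. We keep their initialization, their moment calculation and their completion of a square. We also keep the conservation law that balances the two weight matrices, which comes from the study of linear networks \citep{arora2018,du2018}. \citet{ahn2023} and \citet{mahankali2024} found the global minimizers in the stationary problem without analyzing training. The cancellation of terms that are odd in the labels, which we use in Lemma~\ref{lem:loss}, appears in the latter paper. \citet{li2025} relate GLA to weighted preconditioned gradient descent. \citet{lu2024} write the stationary dynamics in an eigenbasis of the covariance, as we do, and study their invariant sets and critical points for general initial conditions.

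On the relevant invariant subspace, linear attention is a two-layer linear network \citep{zhang2024,zhang2025}. For such networks, \citet{min2021} obtain exponential convergence from sufficient imbalance or sufficient margin at initialization. \citet{azulay2021} recognized the balanced dynamics as a mirror flow after a change of time. The map $\mU\mapsto\|\mU\|_F\mU$ is the inverse of the gradient of the corresponding mirror potential. \citet{vega2026} prove convergence of this mirror flow for convex losses through a Bregman divergence, assuming that the initial loss is below the loss at the origin. We instead exploit the quadratic loss to get a quadratic Lyapunov function in the weights themselves. The algebra behind it (Lemma~\ref{lem:mono}) is the case $p=3$ of a classical identity for the $p$-Laplacian \citep{lindqvist2017}. We have not seen this Lyapunov function used for these dynamics.

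\section{In-context Learning with Drifting Regression Vectors}

We work in the model of \citet{qin2026}. Fix integers $n,d\ge1$, rates $\lambda,\gamma>0$, and variances $\sigma_w^2,\sigma_e^2$ that are not both zero. Take independent vectors $\vw_0\sim\calN(\bm0,\sigma_w^2\mId)$, $\ve_i\sim\calN(\bm0,\sigma_e^2\mId)$ and $\vx_i\sim\calN(\bm0,\mLambda)$ in $\R^d$, and set
\[
\vw_i=\gamma\vw_{i-1}+\ve_i,\qquad y_i=\vw_i^\top\vx_i,\qquad 1\le i\le n+1 .
\]
Since $\vw_i=\gamma^i\vw_0+\sum_{k=1}^i\gamma^{i-k}\ve_k$, we have
\begin{equation}\label{eq:cov}
\E[\vw_i\vw_j^\top]=c_{ij}\mId,\qquad
c_{ij}=\gamma^{i+j}\sigma_w^2+\sum_{k=1}^{\min\{i,j\}}\gamma^{i+j-2k}\sigma_e^2>0 .
\end{equation}

\paragraph{Gated Linear Attention}
The tokens are $\vz_i=(\vx_i^\top,y_i)^\top$ for $i\le n$ and $\vz_{n+1}=(\vx_{n+1}^\top,0)^\top$. The gate gives token $i$ the weight $\alpha_i=\lambda^{n+1-i}$. The parameters $\vtheta=(\mW_V,\mW_{KQ})$ are two $(d+1)\times(d+1)$ matrices,
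\[
\mW_V=\begin{bmatrix}*&*\\ \vp^\top&u\end{bmatrix},\qquad
\mW_{KQ}=\begin{bmatrix}\mU&*\\ \vq^\top&*\end{bmatrix},\qquad
u\in\R,\quad \vp,\vq\in\R^d,\quad \mU\in\R^{d\times d}.
\]
The starred blocks do not enter the prediction of $y_{n+1}$, which is
\begin{equation}\label{eq:pred}
\widehat y_{n+1}=\begin{bmatrix}\vp^\top&u\end{bmatrix}
\Big(\sum_{i=1}^{n+1}\alpha_i\vz_i\vz_i^\top\Big)
\begin{bmatrix}\mU\\ \vq^\top\end{bmatrix}\vx_{n+1}.
\end{equation}

\section{Theoretical Analysis of Gradient Flow for GLA}

Training means following the gradient flow of the population loss:
\[
\dot\vtheta=-\nabla L(\vtheta),\qquad L(\vtheta)=\tfrac12\E\big[(\widehat y_{n+1}-y_{n+1})^2\big].
\]
The starting point is the one used by \citet{zhang2024} and \citet{qin2026}.

\begin{assum}[Initialization]\label{as:init}
At $t=0$ we have $u=\sigma$ and $\mU=\sigma\mTheta\mTheta^\top$, and all other entries of $\vtheta$ vanish. Here $\sigma>0$, and $\mTheta\in\R^{d\times d}$ has $\|\mTheta\mTheta^\top\|_F=1$ and $\mLambda\mTheta\ne\bm0$.
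\end{assum}

The drift and the gate affect the limit only through three sums,
\begin{equation}\label{eq:D}
D_1=\sum_{i=1}^n\alpha_ic_{i,n+1},\qquad
D_2=\sum_{i=1}^n\alpha_i^2c_{ii},\qquad
D_3=2\sum_{1\le i<j\le n}\alpha_i\alpha_jc_{ij}.
\end{equation}
They satisfy $D_1,D_2>0$ and $D_3\ge0$. Hence the matrices
\[
\tLambda=D_2\big(2\mLambda+\trace(\mLambda)\mId\big)+D_3\mLambda
\qquad\text{and}\qquad \mM_*=D_1\tLambda^{-1}
\]
are positive definite and commute with $\mLambda$.

\begin{theorem}[Convergence of gradient flow]\label{thm:main}
Let $\mLambda$ be positive definite, and let Assumption~\ref{as:init} hold with any $\sigma>0$. Then the flow exists for all $t\ge0$ and converges exponentially fast to a global minimizer of $L$. The limit is
\begin{equation}\label{eq:limit}
\mW_V(\infty)=\sqrt{D_1\|\tLambda^{-1}\|_F}\begin{bmatrix}\bm0&\bm0\\ \bm0^\top&1\end{bmatrix},\qquad
\mW_{KQ}(\infty)=\sqrt{\frac{D_1}{\|\tLambda^{-1}\|_F}}\begin{bmatrix}\tLambda^{-1}&\bm0\\ \bm0^\top&0\end{bmatrix}.
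\end{equation}
\end{theorem}

Appendices~\ref{app:tools} and~\ref{app:main} contain the entire proof. The statement covers Theorems~1 and~4 of \citet{qin2026}, without their hypothesis $\sigma^2<2D_1/(\sqrt d\,\|\tLambda\|)$. Two points about their formulation need comment.

First, their proof arrives at the same sums \eqref{eq:D}, but their statement lists closed forms for them. Two of the closed forms in their Theorem~1 are miscalculated, so that theorem must be read with the values \eqref{eq:D}. Appendix~\ref{app:constants} evaluates the sums and exhibits the errors. Second, their proof inverts $\mLambda$, although their statement does not mention invertibility. For singular $\mLambda$ the formula \eqref{eq:limit} can fail. Our argument still gives convergence to a global minimizer in that case, and Appendix~\ref{app:singular} identifies it.

\paragraph{Training error}
The minimum value of the loss is found along the way, in Lemma~\ref{lem:loss}. This gives a compact form of Theorem~2 of \citet{qin2026}.

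\begin{cor}[Training error]
At the limit \eqref{eq:limit},
\[
\E\big[(\widehat y_{n+1}-y_{n+1})^2\big]=c_{n+1,n+1}\trace(\mLambda)-D_1^2\trace(\mLambda^2\tLambda^{-1}).
\]
\end{cor}

\paragraph{Comparison with the Earlier Proofs}
\citet{zhang2024} and \citet{qin2026} write the prediction as a quadratic form in a Kronecker product, average each entry of its gradient, and reconstruct a reduced loss from the result. We average before differentiating. One formula for $L$ then gives the invariant subspace, the dynamics on it, and a lower bound valid for all parameters. The minimum computed in \citet[Corollary~1]{qin2026} ranges only over $\vp=\vq=\bm0$.

The main change is in the dynamics. The earlier proofs use small $\sigma$ to place the initial loss below $L(\bm0)$. They turn this gap into a lower bound on $u$, derive a Polyak--\L{}ojasiewicz inequality, deduce convergence of the loss, and finally recover the parameters. We work with the parameters from the start. Let $\vtheta_*$ be the point \eqref{eq:limit}, with blocks $u_*$ and $\mU_*$. A weighted sum $V$ of the squared entries of $\mU-\mU_*$ satisfies exactly
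\[
\dot V=-u\,(u+u_*)\,\|\vtheta-\vtheta_*\|^2 .
\]
It only remains to keep $u=\|\mU\|_F$ away from zero. This holds because some diagonal entry of $\mU$ starts positive and increases whenever it is small. The value of the loss along the trajectory is never estimated.

\section{Conclusion}

The convergence theorem for GLA follows from one formula for the loss and one identity for a weighted distance. The autoregression and the gate enter the reduced dynamics only through $D_1,D_2,D_3$, and the scale of the initialization plays no role in whether the flow converges. The block structure of Assumption~\ref{as:init} is still needed in our argument. We do not address the question of \citet{qin2026} about convergence from a fully random initialization.

\appendix

\section{Technical tools}\label{app:tools}

Fix orthonormal eigenvectors $\vxi_1,\dots,\vxi_d$ of $\mLambda$, with eigenvalues $\ell_k\ge0$. They are also eigenvectors of $\tLambda$, with eigenvalues $\widetilde\ell_k>0$. Entries of $d\times d$ matrices are taken in this basis, so $\mA_{kl}=\vxi_k^\top\mA\vxi_l$. These are orthonormal coordinates for the Frobenius inner product. Put $a_{kl}=\widetilde\ell_k\ell_k\ell_l$.

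\begin{lemma}\label{lem:loss}
Write $\sum_{i=1}^{n+1}\alpha_i\vz_i\vz_i^\top=\left[\begin{smallmatrix}\mS&\vh\\ \vh^\top&s\end{smallmatrix}\right]$, and let $\mM=u\mU+\vp\vq^\top$ and $r=(\vp^\top\mS\mU+us\,\vq^\top)\vx_{n+1}$. For every covariance $\mLambda\neq\bm0$ and every $\vtheta$,
\begin{equation}\label{eq:loss}
L(\vtheta)=L_*+\frac12\sum_{k,l}a_{kl}(\mM-\mM_*)_{kl}^2+\frac12\E[r^2],
\end{equation}
where $2L_*=c_{n+1,n+1}\trace(\mLambda)-D_1^2\trace(\mLambda^2\tLambda^{-1})$.
\end{lemma}

\begin{proof}
Multiplying out \eqref{eq:pred} gives
\[
\widehat y_{n+1}-y_{n+1}=(\mM^\top\vh-\vw_{n+1})^\top\vx_{n+1}+r,
\qquad \vh=\sum_{i=1}^n\alpha_i\vx_i\vx_i^\top\vw_i .
\]
Negating all the $\vw_i$ preserves the joint distribution. It negates $\vh$ and fixes $\mS$ and $s$, so it negates the first summand of the error and fixes $r$. The product of the two summands therefore has mean zero.

The matrix $\E[\vx_i\vx_i^\top\vx_j\vx_j^\top]$ equals $\mLambda^2$ for $i\ne j$, by independence. It equals $2\mLambda^2+\trace(\mLambda)\mLambda$ for $i=j$, by the Gaussian fourth-moment formula. With \eqref{eq:cov} and \eqref{eq:D}, we get
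\[
\E[\vh\vh^\top]=\tLambda\mLambda,\qquad \E[\vh\vw_{n+1}^\top]=D_1\mLambda=\tLambda\mLambda\mM_* .
\]
Since $\vx_{n+1}$ is independent of $(\vh,\vw_{n+1})$,
\begin{align*}
2L-\E[r^2]
&=\trace(\mM^\top\tLambda\mLambda\mM\mLambda)-2\trace(\mM^\top\tLambda\mLambda\mM_*\mLambda)+c_{n+1,n+1}\trace(\mLambda)\\
&=\trace\big((\mM-\mM_*)^\top\tLambda\mLambda(\mM-\mM_*)\mLambda\big)+2L_* .
\end{align*}
In the eigenbasis this is \eqref{eq:loss}.
\end{proof}

\begin{lemma}\label{lem:mono}
If $a=\|\mA\|_F$ and $b=\|\mB\|_F$, then
\[
2\langle\mA-\mB,\,a\mA-b\mB\rangle=(a+b)\big(\|\mA-\mB\|_F^2+(a-b)^2\big).
\]
\end{lemma}

\begin{proof}
Both sides equal $2(a^3+b^3)-2(a+b)\langle\mA,\mB\rangle$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The point $\vtheta_*$ in \eqref{eq:limit} has nonzero blocks $u_*=\|\mM_*\|_F^{1/2}$ and $\mU_*=\mM_*/u_*$. Thus
\[
u_*=\|\mU_*\|_F,\qquad u_*\mU_*=\mM_* .
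\]
By \eqref{eq:loss}, $L\ge L_*$ everywhere and $L(\vtheta_*)=L_*$. So $\vtheta_*$ is a global minimizer. As $L$ is a polynomial, the flow has a unique maximal solution, and we show that it tends to $\vtheta_*$.

\medskip\noindent\textbf{Step 1: the equations.}
The substitution $(\vp,\vq)\mapsto(-\vp,-\vq)$ fixes $\mM$ and negates $r$, so it preserves $L$. Hence $\nabla_{\vp}L$ and $\nabla_{\vq}L$ vanish wherever $\vp=\vq=\bm0$. The starred blocks do not enter $L$ at all. By uniqueness, only $u$ and $\mU$ move, and \eqref{eq:loss} gives
\begin{equation}\label{eq:ode}
\dot\mU_{kl}=-a_{kl}\,u\,(u\mU-\mM_*)_{kl},\qquad
\dot u=-\sum_{k,l}a_{kl}\,\mU_{kl}\,(u\mU-\mM_*)_{kl}.
\end{equation}
It follows that $u\dot u=\langle\mU,\dot\mU\rangle$, so the initial equality $u^2=\|\mU\|_F^2$ persists. If $u$ vanished at some time, the solution would be at the equilibrium $\vtheta=\bm0$, which uniqueness forbids. Therefore $u=\|\mU\|_F>0$ throughout.

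\medskip\noindent\textbf{Step 2: a weighted distance decreases.}
All $a_{kl}$ are positive, so we may define
\[
V=\sum_{k,l}\frac{(\mU-\mU_*)_{kl}^2}{a_{kl}} .
\]
If $a_{\min}$ and $a_{\max}$ are the smallest and largest $a_{kl}$, then $a_{\min}V\le\|\mU-\mU_*\|_F^2\le a_{\max}V$. By \eqref{eq:ode} and Lemma~\ref{lem:mono},
\begin{equation}\label{eq:key}
\dot V=-2u\,\langle\mU-\mU_*,\,u\mU-u_*\mU_*\rangle=-u\,(u+u_*)\,\|\vtheta-\vtheta_*\|^2 .
\end{equation}
In particular $V\le V(0)$, so $u=\|\mU\|_F\le R:=u_*+\sqrt{a_{\max}V(0)}$. The solution is bounded and hence exists for all $t\ge0$.

\medskip\noindent\textbf{Step 3: one entry stays positive.}
Since $\mLambda\mTheta\ne\bm0$, there is a $k$ with $\ell_k\mTheta^\top\vxi_k\ne\bm0$. For this $k$, the numbers $a_{kk}$, $\mU_{kk}(0)=\sigma\|\mTheta^\top\vxi_k\|^2$ and $m=(\mM_*)_{kk}$ are positive. Because $0<u\le R$, the derivative
\[
\dot\mU_{kk}=a_{kk}\,u\,(m-u\mU_{kk})
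\]
is positive whenever $\mU_{kk}<m/R$. So at all times
\[
u\ge\mU_{kk}\ge\delta:=\min\{\mU_{kk}(0),\,m/R\}>0 .
\]
Now \eqref{eq:key} gives $\dot V\le-\delta u_*a_{\min}V$. Since $|u-u_*|\le\|\mU-\mU_*\|_F$, we conclude that
\[
\|\vtheta(t)-\vtheta_*\|^2\le2a_{\max}V(t)\le2a_{\max}V(0)\,e^{-\delta u_*a_{\min}t}.\qedhere
\]
\end{proof}

\section{Evaluation of the constants}\label{app:constants}

The proof above needs no closed forms. We derive them to complete the comparison with \citet[Theorem~1]{qin2026}. Assume $\gamma\ne1$ and $\lambda\gamma\ne1$, which includes the range $0<\gamma<1$, $0<\lambda\le1$ of that theorem. The sums \eqref{eq:D} are polynomials in $\lambda$ and $\gamma$, so their remaining values are limits of those below. Set
\[
\rho=\frac{\sigma_e^2}{1-\gamma^2},\qquad \kappa=\sigma_w^2-\rho,\qquad
g(a,b)=\sum_{i=1}^na^{n+1-i}b^i=
\begin{cases}ab\,\dfrac{a^n-b^n}{a-b},&a\ne b,\\[1ex] na^{n+1},&a=b.\end{cases}
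\]
Then \eqref{eq:cov} reads $c_{ij}=\kappa\gamma^{i+j}+\rho\gamma^{|i-j|}$. We substitute this into \eqref{eq:D} and use
\[
\sum_{i=1}^{j-1}\alpha_i\alpha_j\gamma^{j-i}=\alpha_j^2\,\frac{\lambda\gamma-(\lambda\gamma)^j}{1-\lambda\gamma}
\]
to obtain
\begin{align*}
D_1&=\kappa\,\gamma^{n+1}g(\lambda,\gamma)+\rho\,g(\lambda\gamma,1),\\
D_2&=\kappa\,g(\lambda^2,\gamma^2)+\rho\,g(\lambda^2,1),\\
D_3&=\kappa\big(g(\lambda,\gamma)^2-g(\lambda^2,\gamma^2)\big)
+2\rho\,\frac{\lambda\gamma\,g(\lambda^2,1)-g(\lambda^2,\lambda\gamma)}{1-\lambda\gamma}.
\end{align*}
These agree with the printed $D_1$, with the printed $D_2$ for $\lambda\ne\gamma$, and with the printed $D_3$ for $\lambda=\gamma$. The other two printed expressions are incorrect.
\begin{itemize}
\item For $\lambda=\gamma$ and $n=1$, the coefficient of $\sigma_e^2$ in $D_2=\lambda^2c_{11}$ is $\lambda^2$. The printed formula gives the negative number $-\lambda^4/(1-\lambda^2)$.
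\item For $\lambda\ne\gamma$ and $n=2$, the coefficient of $\sigma_w^2$ in $D_3=2\lambda^3c_{12}$ is $2\lambda^3\gamma^3$. The printed formula gives $2\lambda^4\gamma^3/(\lambda-\gamma)-2\lambda^3\gamma^4$, which is unbounded as $\lambda\to\gamma$.
\end{itemize}

\section{Extension to singular covariances}\label{app:singular}

When $\mLambda$ is singular, \eqref{eq:ode} freezes every entry $\mU_{kl}$ with $\ell_k\ell_l=0$. For example, if $\mLambda=\mTheta=\operatorname{diag}(1,0)$, then $\mU_{22}$ stays zero, while \eqref{eq:limit} would make its limit positive. The correct limit retains the frozen entries. It matches the formula that \citet[Corollary~3.8]{vega2026} obtain for linear networks under their condition on the initial loss.

\begin{theorem}
Let Assumption~\ref{as:init} hold with any $\sigma>0$, and let $\mP$ be the orthogonal projection onto the range of $\mLambda$. Put $\mF=\mU(0)-\mP\mU(0)\mP$ and $\mN=\mP\mM_*\mP$. Then the flow converges exponentially fast to the global minimizer of $L$ whose only nonzero blocks are
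\[
u_*=\Big(\tfrac12\|\mF\|_F^2+\tfrac12\sqrt{\|\mF\|_F^4+4\|\mN\|_F^2}\Big)^{1/2},\qquad
\mU_*=\mF+\mN/u_* .
\]
\end{theorem}

\begin{proof}
We have $\mN\ne\bm0$, $\langle\mF,\mN\rangle=0$ and $u_*^4=u_*^2\|\mF\|_F^2+\|\mN\|_F^2$. Hence $u_*=\|\mU_*\|_F>0$. Wherever $a_{kl}>0$ we have $(u_*\mU_*)_{kl}=(\mM_*)_{kl}$, so this point minimizes \eqref{eq:loss}.

Step~1 of Appendix~\ref{app:main} did not use invertibility. Wherever $a_{kl}=0$, it shows that $(\mU(t)-\mU_*)_{kl}=0$ for all $t$. Define $V$, $a_{\min}$ and $a_{\max}$ using only the pairs with $a_{kl}>0$. The omitted entries contribute nothing to $\|\mU-\mU_*\|_F$ or to the inner product in \eqref{eq:key}, so Steps~2 and~3 apply unchanged.
\end{proof}

\end{document}
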